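\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{epigraph}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{thm}{Theorem}
\def\PP{\mathbf{P}}
\def\QQ{\mathbf{Q}}
\def\EE{\mathbf{E}}
\def\Var{\mathbf{Var}}
\def\Cov{\mathbf{Cov}}
\def\RR{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bv{\mathbf{v}}
\def\bp{\mathbf{p}}
\def\bU{\mathbf{U}}
\def\bY{\mathbf{Y}}
\def\bB{\mathbf{B}}
\def\toD{\overset{d}{\longrightarrow}}

\begin{document}

\title{\bf How Long Can a High Dimensional Dusk Last?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bar and Pozdnyakov showed that, as equal balls at the vertices of $[-1,1]^n$ grow, the fraction of
light from the origin that they block follows a normal curve whose limiting variance is about
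$0.079$. We ask what can happen when at most $2^n$ centers are placed anywhere on the circumscribed
sphere. The largest possible variance tends to exactly $1/3$. If the transition occurs at radius
asymptotic to $\sqrt{\alpha n}$, with $1/4\le\alpha<1$, then the limit laws on the unit scale are
precisely the nondecreasing concave functions of a standard normal variable with Lipschitz constant
at most $\sqrt{(1-\alpha)(4\alpha-1)/(3\alpha)}$. On scales strictly between $n^{-1/2}$ and $1$ the
same description holds without the Lipschitz condition. The main tool is a variance bound for
Gaussian maxima that takes into account both the number of variables and the dimension.
\end{abstract}

\noindent{\it Keywords:} Ehrhard Inequality, Gaussian Maxima, Measure Concentration, Spherical Caps,
Threshold Window.

\section{Introduction: A Short Dusk}

\epigraph{\it Where there is much light, the shadow is deep.}{Johann Wolfgang von Goethe}

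In high dimensions the shadow also falls suddenly. Light a lamp at the origin of $\RR^n$, put a ball
of radius $r$ at each vertex of $[-1,1]^n$, and let $r$ grow. For a long time almost no light is lost.
Then, while $r$ moves through an interval of bounded length, almost all of it is.
\cite{bar2024} proved that, for fixed $z$, the blocked fraction $p_n(r)$ satisfies
\begin{equation}\label{cube}
p_n\Big(\sqrt{(1-2/\pi)n}+z\Big)\to\Phi(z/\sigma_0),\qquad
\sigma_0^2=\frac{2(\pi-3)}{\pi(\pi-2)}\approx0.079,
\end{equation}
where $\Phi$ is the standard normal distribution function. Their proof rests on a special feature of
the cube: the vertex closest to a ray is found one coordinate at a time, so the Central Limit Theorem
applies. They also argued informally that the short transition is an effect of concentration of
measure.

That explanation makes no use of the cube, so some part of (\ref{cube}) ought to survive when the
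$2^n$ balls are moved to other places on the circumscribed sphere. Formula (\ref{cube}) specifies a
location, a width and a shape. The best location is classical. Adding up the areas of the shadows
shows that $1-2/\pi$ cannot be replaced by less than $1/4$, and random centers attain $1/4$
\citep{wyner1967}. See \cite{pronzato2026} for a comparison of the cube with random centers in finite
dimensions. This paper is about the width and the shape.

\section{Two Related Questions}\label{sec:questions}

An {\it arrangement} is a finite nonempty set $\cX$ of unit vectors in $\RR^n$, $n\ge2$. Its balls
have a common radius, are centered at the points $\sqrt n\,\bx$, $\bx\in\cX$, and may overlap.
Throughout, $Z$ is a standard normal variable, $\bY$ is a standard normal vector in $\RR^n$, and
$\bU=\bY/\|\bY\|$ is the direction of a random ray. Recall that $\bU$ and $\|\bY\|$ are independent.
Put
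$$f(\by)=\max_{\bx\in\cX}\bx\cdot\by,\qquad T=f(\bU),\qquad d=\sqrt{n(1-T_+^2)}.$$
Then $d$ is the distance from the ray to the closest center, and balls of radius $r$ block the
fraction $p(r)=\PP(d\le r)$ of the light. For a sequence of arrangements we add the subscript $n$.

How large can the variance of $d$ be? Which curves can take the place of $\Phi$ in (\ref{cube})?
It costs nothing to allow $b^n$ balls, so fix $b>1$ and a location parameter $\alpha\in[b^{-2},1)$.
We call a random variable $W$ {\it attainable on the scale} $w_n>0$ if there are arrangements with
$|\cX_n|\le b^n$ and radii $r_n\sim\sqrt{\alpha n}$ such that
\begin{equation}\label{limit-d}
(d_n-r_n)/w_n\toD W.
\end{equation}
The answers involve the constants
\begin{equation}\label{constants}
\rho=\sqrt{1-\alpha},\qquad
\ell=\sqrt{1-\frac{\rho^2}{1-b^{-2}}},\qquad
\sigma=\frac{\rho\,\ell}{\sqrt\alpha}=\sqrt{\frac{(1-\alpha)(b^2\alpha-1)}{\alpha(b^2-1)}}.
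\end{equation}

We will see that the largest variance of $d$, over all arrangements of at most $b^n$ balls, tends to
$(b-1)/(b+1)$ (Theorem~\ref{width}). For $2^n$ balls this is $1/3$. On the scale $1$, the nonconstant
attainable laws are exactly those of the nonconstant variables $g(Z)$ with $g$ nondecreasing, concave
and $\sigma$-Lipschitz. On scales strictly between $n^{-1/2}$ and $1$ the Lipschitz condition
disappears, and on scales of larger order than $1$ or smaller order than $n^{-1/2}$ there are no
nonconstant limits (Theorem~\ref{shape}). On the scale $n^{-1/2}$ itself other laws appear, and we do
not classify them.

The closest earlier results concern the Gaussian maximum $f(\bY)$. \cite{ding2015} showed that a
maximum of $N$ normal variables with a large mean satisfies an improved concentration inequality.
They asked whether equicorrelated variables give the sharp exponent for moderate deviations, and
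\cite{chen2026} proved that they do. That exponent does not involve the dimension. Here $\log N$ is
comparable to $n$, and the dimension changes the constant (Section~\ref{sec:com}). It is also known,
by the inequality of \cite{ehrhard1983}, that $f(\bY)$ has the law of a convex function of $Z$; see
\citet[Lemma 2.2]{valettas2019}. But $f(\bY)=\|\bY\|T$, and the factor $\|\bY\|$ adds independent
noise of order $1$. This noise blurs the law of $d$ on the scale $1$ and hides it on all smaller
scales, so we will need a version of Ehrhard's inequality that can be used on the sphere.

It is easier to work with $T$ than with $d$. Suppose that $w_n$ is bounded, and set
$\tau_n=\sqrt{1-r_n^2/n}\to\rho$ and $\epsilon_n=w_n/\sqrt n$. The derivative of $\sqrt{1-t^2}$ at
$\rho$ is $-\rho/\sqrt\alpha$. By the delta method, (\ref{limit-d}) is equivalent to
\begin{equation}\label{limit-T}
V_n=(T_n-\tau_n)/\epsilon_n\toD V=-(\sqrt\alpha/\rho)\,W.
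\end{equation}
If $h(z)=-(\sqrt\alpha/\rho)\,g(-z)$, then $W$ has the law of $g(Z)$ exactly when $V$ has the law of
$h(Z)$. The function $g$ is nondecreasing and concave exactly when $h$ is nondecreasing and convex,
and $g$ is $\sigma$-Lipschitz exactly when $h$ is $\ell$-Lipschitz.

\section{The Shadows of Random Balls}\label{sec:random}

Let $q_n(t)=\PP(U_1\ge t)$ be the relative area of one cap. The density of $U_1$ is proportional to
$(1-u^2)^{(n-3)/2}$, and one has the standard estimate
\begin{equation}\label{cap}
q_n(t)\sim\frac{(1-t^2)^{(n-1)/2}}{t\sqrt{2\pi n}},
\end{equation}
uniformly for $t$ in compact subsets of $(0,1)$. Our examples are built from random arrangements,
whose behavior is a routine exercise in extreme value theory. Let $\Gamma$ have the Gumbel
distribution, $\PP(\Gamma\le z)=\exp(-e^{-z})$.

\begin{prop}\label{random}
If $t_n\to t\in(0,1)$, then there are arrangements with $|\cX_n|^{1/n}\to(1-t^2)^{-1/2}$ and
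$n(T_n-t_n)\toD(1-t^2)\Gamma/t$.
\end{prop}
\begin{proof}
Choose $N=\lceil1/q_n(t_n)\rceil$ independent uniform unit vectors. By (\ref{cap}), $N$ grows at the
stated rate. Fix $z$, and put $t_n'=t_n+z(1-t^2)/(tn)$ and $q=q_n(t_n')$. Then $Nq\to e^{-z}$. The
relative area left uncovered by the $N$ caps of level $t_n'$ has mean $(1-q)^N\to\exp(-e^{-z})$.
Moving one cap changes this area by at most $q$, so its variance is at most $Nq^2\to0$ by the
Efron--Stein inequality. Thus the conditional distribution function of $n(T_n-t_n)$, given the
centers, converges in probability at each point. Its L\'evy distance from the limit therefore tends
to $0$ in probability, and we can select a suitable realization for each $n$.
\end{proof}

So the transition can be as short as $n^{-1/2}$ in terms of the radius. The usual volume comparison
for star-shaped sets shows that it cannot be shorter.

\begin{prop}\label{narrow}
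If $r_n\sim\sqrt{\alpha n}$ and $\delta_n\sqrt n\to0$, then $\PP(|d_n-r_n|\le\delta_n)\to0$ for every
sequence of arrangements.
\end{prop}
\begin{proof}
The cell of $\bx\in\cX$ is the set of unit vectors $\by$ with $f(\by)=\bx\cdot\by$. It is the
intersection of the sphere with a convex cone containing $\bx$. Hence each meridian starting at $\bx$
meets it in an initial arc, of length $\Theta$, say. The part of the cell on which $f\ge t$ has
relative area equal to the average over meridians of $\min\{q_n(t),q_n(\cos\Theta)\}$. Summing over
cells, we see that $\PP(T\ge t)/q_n(t)$ is nondecreasing in $t$. Consequently,
$$\PP(t'\le T<t)\le q_n(t')/q_n(t)-1,\qquad 0<t'<t<1.$$
The event $|d_n-r_n|\le\delta_n$ confines $T_n$ to an interval of length $o(1/n)$ whose endpoints tend
to $\rho$. By (\ref{cap}), the bound tends to $0$.
\end{proof}

To make the transition longer, we put random arrangements on several latitudes of the sphere. Each
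latitude contributes an affine function of $U_1$ to the maximum $T$. Its height determines the slope,
and the number of its balls determines the intercept.

\begin{prop}\label{construction}
Let $g:\RR\to\RR$ be nondecreasing, concave and nonconstant. Then $g(Z)$ is attainable on every scale
with $w_n\to0$ and $w_n\sqrt n\to\infty$. If $g$ is $\sigma$-Lipschitz, then $g(Z)$ is also attainable
on the scale $w_n=1$.
\end{prop}
\begin{proof}
We arrange for (\ref{limit-T}) to hold with $V=h(Z)$. Assume first that $\alpha>b^{-2}$ and
$h(z)=\max_{j\le m}(a_jz+c_j)$, where $a_j\ge0$, and where $a_j<\ell$ if $w_n=1$. For large $n$ put
$$\beta_{n,j}=\sqrt{1-w_n^2a_j^2},\qquad t_{n,j}=(\rho+\epsilon_nc_j)/\beta_{n,j}.$$
On either scale, $t_{n,j}$ has a limit in $(0,\sqrt{1-b^{-2}})$. Proposition~\ref{random} supplies
arrangements $\cX'_{n,j}$ in $\RR^{n-1}$, each of size $o(b^n)$, whose maxima satisfy
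$T'_{n,j}=t_{n,j}+O_\PP(1/n)$. Define
$$\cX_n=\bigcup_{j\le m}\big\{(w_na_j,\ \beta_{n,j}\bx'):\bx'\in\cX'_{n,j}\big\}.$$
This set has at most $b^n$ elements for large $n$. Write $\bU=(U_1,\sqrt{1-U_1^2}\,\bU')$, where
$\bU'$ is uniform on the unit sphere of $\RR^{n-1}$ and independent of $U_1$, and evaluate the maxima
$T'_{n,j}$ at $\bU'$. Since $\sqrt n\,U_1\toD Z$,
\begin{eqnarray*}
T_n&=&\max_{j\le m}\Big[w_na_jU_1+\sqrt{1-U_1^2}\,\beta_{n,j}T'_{n,j}\Big]\\
&=&\rho+\epsilon_nh(\sqrt n\,U_1)+O_\PP(1/n).
\end{eqnarray*}
As $n\epsilon_n\to\infty$, this proves (\ref{limit-T}) with $\tau_n=\rho$.

A general $h$ is a pointwise limit of functions $h_k$ of the above form: take maxima of finitely many
supporting lines and multiply them by $1-1/k$. If $\alpha>b^{-2}$, set $\alpha_k=\alpha$. Otherwise
$\sigma=0$, so we are in the case $w_n\to0$, and we let $\alpha_k$ decrease strictly to $\alpha$.
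Choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, the arrangement built for $(h_k,\alpha_k)$ has at
most $b^n$ elements and its variable $V_n$ is within L\'evy distance $1/k$ of $h_k(Z)$. Use that
arrangement, with $r_n=\sqrt{\alpha_kn}$, for $n_k\le n<n_{k+1}$.
\end{proof}

\section{How Wide Can the Window Be?}\label{sec:width}

A higher latitude gives a longer transition, but it needs more balls to cast the same shadow. This is
why the construction stops at height $\ell$. We now show that no other arrangement does better. The
idea is to reveal the ray gradually and to follow the conditional law of the closest center. The
entropy of that law starts at no more than $\log N$, which limits how well the center can be
predicted along the way.

The proof uses F\"ollmer's drift, as in \cite{lehec2013} and \cite{els2020}, and ends with Herbst's
argument \citep{ledoux2001}. Keeping track of the entropy spent by such a process is an idea from
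stochastic localization; see \cite{eldan2020}.

\begin{prop}\label{gauss}
Let $\cX$ consist of $N\ge2$ unit vectors in $\RR^n$. Put $\mu=\EE f(\bY)>0$ and $R=(\log N)/n$. For
$0<s<\mu$,
\begin{equation}\label{mgf}
\log\EE e^{s(f(\bY)-\mu)}\le\frac{s^2}{2}\left[1-\frac{(\mu-s)^2}{2n}\coth R\right].
\end{equation}
In particular,
\begin{equation}\label{gauss-var}
\Var f(\bY)\le1-\frac{\mu^2}{2n}\coth\Big(\frac{\log N}{n}\Big).
\end{equation}
\end{prop}
\begin{proof}
Write $\cX=\{\bx_1,\dots,\bx_N\}$ and $\Lambda(s)=\log\EE e^{sf(\bY)}$, and fix $s\in(0,\mu)$. Let
$\bB_t$, $0\le t\le1$, be a standard Brownian motion in $\RR^n$. Let $J$ be the almost surely unique
index with $f(\bB_1)=\bx_J\cdot\bB_1$, and let $\QQ$ have density $e^{sf(\bB_1)-\Lambda(s)}$ with
respect to $\PP$. For $t<1$ define
$$G_j(t,\by)=\EE\big[e^{sf(\bB_1)}1_{\{J=j\}}\,\big|\,\bB_t=\by\big],\quad
G=\sum_jG_j,\quad \pi_j=\frac{G_j}{G},\quad \bv=\sum_j\pi_j\bx_j.$$
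Each $G_j$ is smooth, and it is positive because the cell of $\bx_j$ has interior points. Since $f$ is
$1$-Lipschitz, $G(t,\by)e^{-sf(\by)}$ lies between two positive constants. Differentiating the
Gaussian kernel then gives $\|\nabla G_j\|\le C(1-t)^{-1/2}G$, with $C=C(n,s)$. Thus $\nabla\pi_j$ is
bounded when $t$ stays away from $1$. Differentiating $e^{sf}$ instead gives $\nabla\log G=s\bv$.

From now on these functions are evaluated at $(t,\bB_t)$. By Girsanov's theorem,
$\widetilde\bB_t=\bB_t-s\int_0^t\bv\,du$ is a Brownian motion under $\QQ$, and
$$sf(\bB_1)-\Lambda(s)=s\int_0^1\bv\cdot d\widetilde\bB_t+\frac{s^2}{2}\int_0^1\|\bv\|^2dt.$$
Put
$$D(t)=\EE_\QQ\sum_j\pi_j\|\bx_j-\bv\|^2=1-\EE_\QQ\|\bv\|^2>0,\qquad \bar D=\int_0^1D(t)\,dt.$$
Since $\EE_\QQ f(\bB_1)=\Lambda'(s)$, taking expectations yields
\begin{equation}\label{herbst}
s\Lambda'(s)-\Lambda(s)=\frac{s^2}{2}(1-\bar D).
\end{equation}
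We need a lower bound for $\bar D$.

Under $\QQ$, the number $\pi_j$ is the conditional probability of $\{J=j\}$ given the path up to time
$t$, and $\bv$ is the conditional mean of $\bx_J$. The logarithmic gradient of the density of $\bB_t$
is $s\bv-\by/t$. Also $\EE_\QQ[\bB_t\mid\bB_1]=t\bB_1$, because the change of measure involves only
$\bB_1$. Integration by parts therefore gives, for $0<t<1$,
\begin{equation}\label{divergence}
\EE_\QQ\operatorname{div}\bv
=\frac1t\,\EE_\QQ(\bx_J\cdot\bB_t)-s\,\EE_\QQ\|\bv\|^2
=\Lambda'(s)-s\,\EE_\QQ\|\bv\|^2\ge\mu-s.
\end{equation}
The last step uses the convexity of $\Lambda$. Set $\lambda=(\mu-s)^2/n$. We use (\ref{divergence}) in
two ways.

The first involves the dimension. Each $\pi_j$ is a $\QQ$-martingale, so
$d\pi_j=\nabla\pi_j\cdot d\widetilde\bB_t$. The squared Hilbert--Schmidt norm of an $n\times n$ matrix
is at least its squared trace divided by $n$. By It\^o's isometry and (\ref{divergence}),
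\begin{equation}\label{first}
D(t_1)-D(t_2)=\int_{t_1}^{t_2}\EE_\QQ\|\nabla\bv\|_{HS}^2\,dt\ge\lambda(t_2-t_1),
\qquad0\le t_1<t_2<1.
\end{equation}

The second involves the number of centers. Let $S_t=-\sum_j\pi_j\log\pi_j$ and
$I_t=\sum_j\|\nabla\pi_j\|^2/\pi_j$. By It\^o's formula, $S_t+\frac12\int_0^tI_u\,du$ is a local
martingale under $\QQ$. It is nonnegative, hence a supermartingale, and so
$\frac12\int_0^1\EE_\QQ I_t\,dt\le S_0\le\log N$. Since $\sum_j\nabla\pi_j=0$, we have
$\operatorname{div}\bv=\sum_j(\bx_j-\bv)\cdot\nabla\pi_j$. The Cauchy--Schwarz inequality and
(\ref{divergence}) give $n\lambda\le D(t)\,\EE_\QQ I_t$. Therefore
\begin{equation}\label{second}
\frac\lambda2\int_0^1\frac{dt}{D(t)}\le R.
\end{equation}

Now compare $D$ with the affine function $L(t)=\bar D+\lambda(1/2-t)$. The difference $D-L$ has
integral zero, and it is nonincreasing by (\ref{first}). In particular $L(1)\ge D(1-)\ge0$. If $L(1)$
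were zero, $D-L$ would be nonnegative and hence zero, and the integral in (\ref{second}) would
diverge. So $L>0$ on $[0,1]$. By convexity,
$$\frac1D\ge\frac1L-\frac{D-L}{L^2}.$$
The function $1/L^2$ is increasing, so $\int_0^1(D-L)L^{-2}dt\le0$ by Chebyshev's integral inequality.
It follows that
$$R\ge\frac\lambda2\int_0^1\frac{dt}{L(t)}=\frac12\log\frac{\bar D+\lambda/2}{\bar D-\lambda/2},
\qquad\text{that is,}\qquad\bar D\ge\frac\lambda2\coth R.$$
Together with (\ref{herbst}), this gives
$$\frac{d}{ds}\frac{\Lambda(s)}{s}\le\frac12\left[1-\frac{(\mu-s)^2}{2n}\coth R\right].$$
The right side increases on $(0,\mu)$, and $\Lambda(s)/s\to\mu$ as $s\to0$. Integration proves
(\ref{mgf}). Dividing (\ref{mgf}) by $s^2/2$ and letting $s\to0$ proves (\ref{gauss-var}).
\end{proof}

On the sphere this takes a simple form, valid in every dimension.

\begin{corr}\label{sphere}
For every arrangement of at most $N$ vectors in $\RR^n$, where $N>1$,
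\begin{equation}\label{tradeoff}
n\Var(T)+\Big(1-\frac1n\Big)\frac{(\EE T)^2}{1-N^{-2/n}}\le1.
\end{equation}
\end{corr}
\begin{proof}
A single vector gives $\EE T=0$ and $n\Var(T)=1$. Otherwise, by monotonicity in $N$, we may take
$N=|\cX|\ge2$. Let $\kappa=(\EE\|\bY\|)^2/n$. From $f(\bY)=\|\bY\|T$ and independence,
$$\mu^2=n\kappa(\EE T)^2,\qquad\Var f(\bY)=n\Var(T)+(\EE T)^2\,\Var\|\bY\|.$$
The moments of the chi distribution give $\Cov(\|\bY\|,\|\bY\|^2)=\EE\|\bY\|$ and
$\Var(\|\bY\|^2)=2n$. Hence $\Var\|\bY\|\ge\kappa/2$ by the Cauchy--Schwarz inequality. Now
(\ref{gauss-var}) implies
$$n\Var(T)+\kappa(\EE T)^2\,\frac{1+\coth R}{2}\le1.$$
Finally, $(1+\coth R)/2=1/(1-N^{-2/n})$, and $n(1-\kappa)=\Var\|\bY\|\le1$ by the Gaussian Poincar\'e
inequality.
\end{proof}

We can now answer the first question.

\begin{thm}\label{width}
For every $b>1$,
$$\lim_{n\to\infty}\ \sup_{|\cX|\le b^n}\Var(d)=\frac{b-1}{b+1},$$
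where the supremum is over arrangements in $\RR^n$.
\end{thm}
\begin{proof}
Let $\tau=\EE T\ge0$ and $\psi(t)=\sqrt{1-t_+^2}$. By (\ref{tradeoff}), $\tau$ is bounded away from $1$
for large $n$, uniformly over the arrangements. The function $\psi$ is bounded, and its derivative is
Lipschitz on every interval $[-1,c]$ with $c<1$. Thus, for a constant $C=C(b)$,
$$|\psi(T)-\psi(\tau)-\psi'(\tau)(T-\tau)|\le C(T-\tau)^2.$$
Since $T$ is a $1$-Lipschitz function of $\bU$, L\'evy's concentration inequality \citep{ledoux2001}
gives $\EE(T-\tau)^4=O(n^{-2})$. Using $d=\sqrt n\,\psi(T)$ and (\ref{tradeoff}), we obtain
\begin{equation}\label{var-d}
\Var(d)\le\frac{\tau^2}{1-\tau^2}\Big(1-\frac{\tau^2}{1-b^{-2}}\Big)+O(n^{-1/2}).
\end{equation}
With $a=1-\tau^2$, the main term equals
$$\frac{b^2+1-b^2a-1/a}{b^2-1}\le\frac{b^2+1-2b}{b^2-1}=\frac{b-1}{b+1}.$$
This proves the upper bound. It also shows that $\sigma^2\le(b-1)/(b+1)$ in (\ref{constants}), with
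equality at $\alpha=1/b$. For that $\alpha$, Proposition~\ref{construction} gives arrangements with
$d_n-r_n\toD\sigma Z$. Fatou's lemma, applied to the squared difference of two independent copies of
$d_n$, yields $\liminf\Var(d_n)\ge\sigma^2$.
\end{proof}

\section{Which Shapes Are Possible?}\label{sec:shape}

Let $\gamma$ be the law of $\bY$. Ehrhard's inequality, extended to Borel sets by \cite{borell2003},
states that $2\Phi^{-1}(\gamma(C))\ge\Phi^{-1}(\gamma(A_1))+\Phi^{-1}(\gamma(A_2))$ whenever $C$ contains
the midpoints of all segments joining $A_1$ to $A_2$. We would like to apply it to the cones
$\{f(\by)\le c\|\by\|\}$. These are far from convex, and the midpoint of a long segment can lie far
outside them. Midpoints of short segments behave much better.

It turns out that short segments suffice, with a length that does not depend on the dimension. We
follow Borell's heat equation proof; see \cite{vanhandel2018} for a stochastic version of it. The
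additional observation is that, for bounded data, the two endpoints drift apart by only a bounded
distance.

\begin{prop}\label{local}
Let $k>0$. Let $A_1,A_2\subset\RR^n$ be closed sets of positive measure, and let $C\subset\RR^n$ be
open. Suppose that $\by\in C$ whenever $\by+\bz\in A_1$ and $\by-\bz\in A_2$ for some $\bz$ with
$\|\bz\|\le6k$. Then
$$\gamma(C)+\Phi(-k)\ge
\Phi\left(\frac{\Phi^{-1}\big(\Phi(k)\gamma(A_1)\big)+\Phi^{-1}\big(\Phi(k)\gamma(A_2)\big)}{2}\right).$$
\end{prop}
\begin{proof}
For $i=1,2$ let $\varphi_i$ equal $k$ on $A_i$ and $-3k$ elsewhere. Let $\varphi_3$ equal $k$ on $C$ and
$-k$ elsewhere. For $t>0$ put
$$u_i(t,\by)=\Phi^{-1}\Big(\EE\,\Phi\big(\varphi_i(\by+\sqrt t\,\bY)\big)\Big).$$
Then $-3k\le u_1,u_2\le k$ and $|u_3|\le k$. These functions are smooth, with bounded derivatives when
$t$ stays away from $0$, and the heat equation becomes
$\partial_tu_i=\frac12(\Delta u_i-u_i\|\nabla u_i\|^2)$.

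We also have the well-known bound $\|\nabla u_i\|\le t^{-1/2}$. Indeed, let $\mathbf e$ be a unit
vector and $X=\Phi(\varphi_i(\by+\sqrt t\,\bY))$. Since $0\le X\le1$ and $\EE X=\Phi(u_i)$,
$$\sqrt t\,\Phi'(u_i)\,\mathbf e\cdot\nabla u_i=\EE[X\,\mathbf e\cdot\bY]
\le\EE(Z+u_i)_+-u_i\Phi(u_i)=\Phi'(u_i).$$

Consider
$$H(t,\by,\bz)=u_3(t,\by)-\tfrac12u_1(t,\by+\bz)-\tfrac12u_2(t,\by-\bz).$$
Evaluate $u_i$ and $\bp_i=\nabla u_i$ at the points that appear in this formula. Then
$\bp_3-\bp_1=\nabla_\by H+\nabla_\bz H$ and $\bp_3-\bp_2=\nabla_\by H-\nabla_\bz H$. With
$\xi_i=-\frac14u_i(\bp_i+\bp_3)$, we get
\begin{eqnarray*}
\partial_tH&=&\tfrac12\Delta_\by H-\tfrac12\|\bp_3\|^2H
-\tfrac14\sum_{i=1}^2u_i\big(\|\bp_3\|^2-\|\bp_i\|^2\big)\\
&=&\tfrac12\Delta_\by H-\tfrac12\|\bp_3\|^2H+(\xi_1+\xi_2)\cdot\nabla_\by H+(\xi_1-\xi_2)\cdot\nabla_\bz H,
\end{eqnarray*}
and $\|\xi_1\pm\xi_2\|\le3k/\sqrt t$. For $0\le s<1$, solve
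$$d\by_s=d\bB_s+(\xi_1+\xi_2)\,ds,\qquad d\bz_s=(\xi_1-\xi_2)\,ds,\qquad\by_0=\bz_0=0,$$
with the coefficients evaluated at $(1-s,\by_s,\bz_s)$. A solution exists because the coefficients are
bounded and Lipschitz when $s$ stays away from $1$. By It\^o's formula,
$$M_s=\exp\Big(-\frac12\int_0^s\|\bp_3\|^2\,ds'\Big)H(1-s,\by_s,\bz_s)$$
is a bounded martingale. Since $\int_0^13k\,t^{-1/2}dt=6k$, the process has an almost sure limit
$(\by_1,\bz_1)$ as $s\to1$, and $\|\bz_1\|\le6k$.

We claim that $\liminf_{s\to1}H(1-s,\by_s,\bz_s)\ge0$. If $\by_1+\bz_1$ lies outside the closed set
$A_1$, then $u_1\to-3k$ along the path, and the claim follows from $u_2\le k$ and $u_3\ge-k$. The case
$\by_1-\bz_1\notin A_2$ is the same. In the remaining case $\by_1$ lies in the open set $C$, so
$u_3\to k$, while $u_1,u_2\le k$.

The exponential factor in $M_s$ lies in $(0,1]$, so $\liminf_{s\to1}M_s\ge0$. By Fatou's lemma,
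$H(1,0,0)=M_0\ge0$. It remains to note that $\Phi(u_3(1,0))\le\gamma(C)+\Phi(-k)$ and
$\Phi(u_i(1,0))\ge\Phi(k)\gamma(A_i)$ for $i=1,2$.
\end{proof}

\begin{prop}\label{convex}
Suppose that $w_n$ is bounded, $w_n\sqrt n\to\infty$, and (\ref{limit-T}) holds along some subsequence
of dimensions. Then $V$ has the law of $h(Z)$ for a nondecreasing convex $h:\RR\to\RR$. If, in
addition, $w_n=1$ and $|\cX_n|\le b^n$, then $h$ is $\ell$-Lipschitz.
\end{prop}
\begin{proof}
Let $F$ be the distribution function of $V$, and let $h(z)=\inf\{v:F(v)\ge\Phi(z)\}$. This function is
finite and nondecreasing, and $h(Z)$ has the law of $V$. Fix $z_1,z_2\in\RR$, numbers $v_i>h(z_i)$, and
$k,\eta>0$. Put $c_i=\tau_n+\epsilon_nv_i$, which lies in $(0,1)$ for large $n$. A bar will denote the
average over $i=1,2$. Define
$$A_i=\{\by:f_n(\by)\le c_i\|\by\|\},\qquad
C=\{\by:f_n(\by)<(\bar c+\eta\epsilon_n)\|\by\|\}\cup\{\by:\|\by\|<\sqrt n/2\}.$$
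Weak convergence gives $\liminf\gamma(A_i)\ge\PP(V<v_i)\ge\Phi(z_i)$ and
$\limsup\gamma(C)\le F(\bar v+\eta)$.

Suppose that $\by+\bz\in A_1$, $\by-\bz\in A_2$, $\|\bz\|\le6k$ and $\|\by\|\ge\sqrt n/2$. By the
convexity of $f_n$ and the parallelogram law,
$$f_n(\by)\le\frac{c_1\|\by+\bz\|+c_2\|\by-\bz\|}{2}
\le\bar c\sqrt{\|\by\|^2+\|\bz\|^2}+\frac{|c_1-c_2|}{2}\|\bz\|.$$
Consequently,
$$\frac{f_n(\by)}{\|\by\|}\le\bar c+\frac{72k^2}{n}+\frac{6k|v_1-v_2|}{\sqrt n}\,\epsilon_n.$$
Since $n\epsilon_n\to\infty$, the right side is less than $\bar c+\eta\epsilon_n$ for large $n$. Thus
Proposition~\ref{local} applies. Letting $n\to\infty$ and then $k\to\infty$, we find
$F(\bar v+\eta)\ge\Phi(\bar z)$, so $h(\bar z)\le\bar v+\eta$. Now let $\eta\downarrow0$ and
$v_i\downarrow h(z_i)$. This shows that $h$ is midpoint convex. Being monotone, it is convex.

For the second statement, let $w_n=1$. The Central Limit Theorem for $\|\bY\|$ gives
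$$f_n(\bY)-\tau_n\sqrt n=\frac{\|\bY\|}{\sqrt n}V_n+\tau_n(\|\bY\|-\sqrt n)
\toD V+\frac{\rho}{\sqrt2}Z',$$
where $Z'$ is standard normal and independent of $V$. The left side is tight and has variance at most
$1$. Hence its mean $\mu_n-\tau_n\sqrt n$ is bounded in absolute value by some $K$. In particular
$\mu_n^2/n\to\rho^2$, and $|\cX_n|\ge2$ for large $n$. Fix $s>0$. Since $\coth$ is decreasing,
(\ref{mgf}) and Fatou's lemma give
$$\log\EE e^{sV}+\frac{\rho^2s^2}{4}\le Ks+\frac{s^2}{2}\Big[1-\frac{\rho^2}{2}\coth(\log b)\Big].$$
This simplifies to $\log\EE e^{sV}\le Ks+\ell^2s^2/2$. If $az+c$ is a supporting line of $h$, then
$\log\EE e^{sV}\ge cs+a^2s^2/2$. Letting $s\to\infty$ shows that $a\le\ell$.
\end{proof}

We now have everything needed to answer the second question.

\begin{thm}\label{shape}
Fix $b>1$ and $\alpha\in[b^{-2},1)$, and let $\sigma$ be given by (\ref{constants}). Let $W$ be a
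random variable that is not almost surely constant.
\begin{enumerate}
\item $W$ is attainable on the scale $w_n=1$ if and only if it has the law of $g(Z)$, where
$g:\RR\to\RR$ is nondecreasing, concave and $\sigma$-Lipschitz.
\item If $w_n\to0$ and $w_n\sqrt n\to\infty$, then $W$ is attainable on the scale $w_n$ if and only if
it has the law of $g(Z)$, where $g:\RR\to\RR$ is nondecreasing and concave.
\item If $w_n\to\infty$ or $w_n\sqrt n\to0$, then $W$ is not attainable on the scale $w_n$.
\end{enumerate}
If $\alpha>b^{-2}$, the description in the second statement fails on the scale $w_n=n^{-1/2}$.
\end{thm}
\begin{proof}
Propositions~\ref{construction} and~\ref{convex} give the first two statements. If $w_n\to\infty$, then
$\Var(d_n/w_n)\to0$ by Theorem~\ref{width}, so any limit is constant. If $w_n\sqrt n\to0$, then
$(d_n-r_n)/w_n$ is not tight, by Proposition~\ref{narrow}.

For the last assertion, take the arrangement of Proposition~\ref{random} in $\RR^{n-1}$, with
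$t_n=\rho$, and place it on the equator $x_1=0$. It has at most $b^n$ elements for large $n$, and
$T_n=\sqrt{1-U_1^2}\,T_n'$ with independent factors. Hence
$n(T_n-\rho)\toD\alpha\Gamma/\rho-\rho Z^2/2$, where $\Gamma$ and $Z$ are independent, and
$$\sqrt n\,\big(d_n-\sqrt{\alpha n}\big)\toD\frac{1-\alpha}{2\sqrt\alpha}Z^2-\sqrt\alpha\,\Gamma.$$
The moment generating function of this limit is infinite at large positive arguments. That cannot
happen for $g(Z)$ with $g$ concave, because $g$ lies below an affine function.
\end{proof}

Returning to $2^n$ balls, we obtain the part of (\ref{cube}) that holds for every arrangement, with
no assumption of convergence.

\begin{corr}\label{universal}
Let $|\cX_n|\le2^n$, and let $m_n$ be a median of $d_n$. For every $z>0$,
$$\liminf_{n\to\infty}p_n(m_n+z)\ge\Phi(\sqrt3\,z),\qquad
\limsup_{n\to\infty}p_n(m_n-z)\le\Phi(-\sqrt3\,z).$$
There is a sequence of arrangements for which both are equalities for all $z>0$.
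\end{corr}
\begin{proof}
By Theorem~\ref{width}, $d_n-m_n$ is tight. Every subsequence has a further subsequence along which
$d_n-m_n\toD W$ and $1-(\EE T_n)^2\to\alpha$. By (\ref{tradeoff}), $1/4\le\alpha\le1$ and
$\Var(T_n)\to0$, so $m_n^2/n\to\alpha$. If $\alpha=1$, then $W=0$ by (\ref{var-d}). Otherwise
Proposition~\ref{convex} shows that $W$ has the law of $g(Z)$, where $g$ is nondecreasing with
Lipschitz constant at most $\sigma\le1/\sqrt3$. The only median of $g(Z)$ is $g(0)$, so $g(0)=0$. In
both cases $\PP(W<z)\ge\Phi(\sqrt3z)$ and $\PP(W\le-z)\le\Phi(-\sqrt3z)$, which proves the two bounds.
For equality, apply Proposition~\ref{construction} with $\alpha=1/2$ and $g(z)=z/\sqrt3$.
\end{proof}

For instance, in high enough dimension, adding $1$ to the median radius blocks more than 95\% of the
light, wherever on the sphere the $2^n$ centers lie.

\section{Comparison with Concentration of Measure}\label{sec:com}

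How much of this does concentration of measure explain? The spherical gradient of $T$ has squared
length $1-T^2$. At the location $\sqrt{\alpha n}$, the Poincar\'e inequality on the sphere therefore
gives $n\Var(T)\le\alpha+o(1)$, and so $\Var(d)\le1-\alpha+o(1)$. This confirms the suggestion of
\cite{bar2024} that concentration accounts for a bounded window. It does not give the right constant,
because it ignores the number of balls. For $2^n$ balls the limiting variance bounds compare as
follows.

\begin{center}
\begin{tabular}{lccc}
\hline
Location $\alpha$ & $1/4$ & $1-2/\pi$ & $1/2$\\
\hline
Poincar\'e bound $1-\alpha$ & $0.750$ & $0.637$ & $0.500$\\
Sharp bound $\sigma^2$ & $0$ & $0.265$ & $0.333$\\
\hline
\end{tabular}
\end{center}

The cube, with variance $0.079$, is well inside the range allowed at its location. The zero in the
first column says that any arrangement with the best possible location has a window of vanishing
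width. Inequality (\ref{tradeoff}) shows why. Dropping its first term leaves, up to the factor
$1-1/n$, the classical area bound on the location. The variance of $T$ can use only the room that this
bound leaves.

Two weaker forms of (\ref{gauss-var}) are also worth noting. Replacing $\coth R$ by $1$ discards the
number of balls. What remains is a case of the known dimensional refinement of the Gaussian Poincar\'e
inequality \citep{bakry2006}. Replacing $\coth R$ by $1/R$ discards the dimension and leaves
$\Var f(\bY)\le1-\mu^2/(2\log N)$. This is the constant in the question of \cite{ding2015} settled by
\cite{chen2026}, and we claim no novelty for it. Used in the proof of Theorem~\ref{width} with $b=2$,
the two weaker bounds, together with the area bound, give $3/4$ and about $0.40$, respectively. To
reach $1/3$ we need both (\ref{first}) and (\ref{second}).

\section{Discussion}

The normal curve in (\ref{cube}) is one member of a large family. For example, when $\alpha>b^{-2}$ the
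choice $g(z)=\sigma\min(z,0)$ is allowed. It describes an arrangement that blocks the first half of
the light gradually and the second half all at once. The reverse order is impossible on the scales
covered by the first two statements of Theorem~\ref{shape}, since $\max(z,0)$ is not concave. On those
scales, the normal laws are the only nonconstant limits that are symmetric about their median.
Indeed, symmetry forces $g(z)+g(-z)=2g(0)$, so $g$ is both concave and convex.

We have measured light by rays. \cite{bar2024} use lines through the origin, which comes to the same
thing for the cube, and in general amounts to considering only arrangements with $\cX=-\cX$. Our upper
bounds apply to these, and a change in Proposition~\ref{construction} gives symmetric examples. Fix
$k$, and replace the first coordinate $w_na_j$ by a block $w_na_j\by$, where $\by$ runs over a
symmetric $1/n$-net of the unit sphere of $\RR^k$, of size polynomial in $n$. In the other $n-k$
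coordinates use $\cX'_{n,j}\cup(-\cX'_{n,j})$, with $c_j-a_j\sqrt k$ in place of $c_j$. The same
computation gives the limit $h(\chi_k-\sqrt k)$, where $\chi_k$ has the chi distribution with $k$
degrees of freedom. Letting $k$ grow slowly gives $h(Z/\sqrt2)$. Thus the second statement of
Theorem~\ref{shape} holds unchanged for symmetric arrangements, and in the first they attain every
law with Lipschitz constant at most $\sigma/\sqrt2$.

Two questions remain open here. For $2^n$ symmetrically placed balls, the largest variance is
asymptotically between $1/6$ and $1/3$, and we do not know its value. We also do not describe all
limit laws on the scale $n^{-1/2}$, where the curvature term $72k^2/n$ in the proof of
Proposition~\ref{convex} is no longer negligible.

\end{document}
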